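\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{Coordinate-wise Clients Are Optimal for\\ One-shot Federated Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot federated support recovery, clients with few samples each send $O(d)$ bits to a server, which must find the $s$ relevant predictors among $d$. We prove that clients lose essentially nothing by examining one predictor at a time. Every protocol can be replaced by one in which each column of data passes through its own channel and the outputs are then compressed. The clients and the number of bits per coordinate stay the same, the error grows by $o(1)$, and the dimension falls only to $d^{1-o(1)}$. The response and the relevant predictors may have an unknown joint law that varies across clients. We assume that the irrelevant predictors are independent and that each client holds $o(\log d)$ information about each relevant one. The reduction gives a single-letter lower bound on the number of clients, which is exact for bounded $s$. For Gaussian linear regression with equal coefficients and growing $s$, we find the optimal number of clients, including its leading constant. Marginal correlations are optimal until the local sample size reaches $2s\log s/\rho^2$, where $\rho^2$ is the explained variance. At that point the total sample complexity drops abruptly to its centralized value.
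\end{abstract}

\section{Introduction}

A federated system learns from many devices, each of which holds little data and can afford little communication. Its designer has to decide how much statistical work to leave to the devices. A device may report a simple summary of each feature. It may also fit a model, search over groups of features, or encode its data in some other global way.

Barik and Honorio \cite{bh20} took the first route for exact support recovery in sparse linear regression. Their clients threshold the correlation between each predictor and the response, and their server takes a majority vote. For independent predictors, $O(\log d)$ clients with $O(s)$ samples and $d$ bits each are enough. No client solves an optimization problem, or even compares two predictors.

In this work we ask whether this design principle costs anything. There is reason to think it might. Given the response, the relevant predictors are dependent, and a constant fraction of the information lies in that dependence. In some nonlinear models all of it does. We show that processing the predictors jointly nevertheless brings no gain, even in the leading constant.

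\paragraph{Related work.}
The journal version \cite{bh24} of \cite{bh20} develops the voting method further. Other distributed methods average or vote on debiased lasso estimates \cite{lee,fn}, or run matching pursuit over several rounds \cite{akn}. These works analyze particular algorithms. Lower bounds against all protocols are known for sparse means and sparse regression \cite{sd,bgmnw,acst} and for detecting correlations \cite{ds}, up to constant or logarithmic factors. Closest in spirit is the direct-sum theorem of Garg, Ma and Nguyen \cite{gmn}. It reduces Gaussian mean estimation to one coordinate, using the independence of the coordinates. Without communication limits, sharp thresholds are known for general sparse models \cite{sc} and for regression with equal coefficients \cite{rxz}. Single-letter formulas under a rate constraint go back to Ahlswede and Csisz\'ar \cite{ac}, whose encoder compresses a long sequence of independent samples. Our encoder sees few samples, and the informative columns sit at unknown positions. We know of no earlier reduction of arbitrary protocols to coordinate-wise ones for dependent relevant predictors.

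\paragraph{Our Contribution.}
Our results hold against all one-shot protocols, with no limit on computation.
\begin{itemize}
\item \textbf{A general reduction:} Every protocol can be made coordinate-wise (Theorem \ref{thm:main}). The statement is non-asymptotic and allows unknown parameters and heterogeneous clients.
\item \textbf{A capacity formula:} At least $(1-o(1))\log d/C(b)$ clients are needed at $b$ bits per coordinate, where $C(b)$ is an optimization over channels on one column. For bounded $s$ this is attained (Theorem \ref{thm:cap}).
\item \textbf{Sharp thresholds for regression:} We find the optimal number of clients for $1\ll n\ll s\log d$ samples per client, outside one critical window (Theorem \ref{thm:reg}). Below that window the statistic of \cite{bh20} is optimal. Above it, any fixed $b>0$ matches the centralized sample complexity exactly.
\end{itemize}

\section{Preliminaries}

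\subsection{Notation and Problem Setup}

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and distances between laws are in total variation. Client $i\in[g]$ holds a response $y_i\in\Y$ and columns $X_{i1},\dots,X_{id}\in\X$. A column contains all of the client's samples of one predictor. In regression with $n$ samples, $\X=\Y=\mathbb{R}^n$.

Fix a known law $Q$ on $\X$. A \emph{local law} $P$ is a law on $\Y\times\X^s$, and a \emph{model} is a set of tuples $\theta=(P_1,\dots,P_g)$ of local laws. Given $\theta$ and a tuple $J$ of $s$ distinct indices, the clients are independent and $(y_i,X_{iJ})\sim P_i$. All other columns are drawn from $Q$, independently of everything else. The support $S^*$ is the set of entries of $J$. For $T\subseteq[s]$, the law $P^{(T)}$ is obtained from $P$ by replacing the columns in $T$ with independent draws from $Q$.

A model on finite alphabets is \emph{$\Gamma$-regular}, for an integer $\Gamma$, if $g,s\le\Gamma$, $|\Y|\le e^\Gamma$, $\min_xQ(x)\ge e^{-\Gamma}$, at most $e^\Gamma$ local laws occur, and each density $L_P(y,x)=|\Y|P(y,x)/Q^{\otimes s}(x)$ satisfies
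\begin{equation}\label{eq:lip}
L_P(y,x)\le\Gamma L_P(y,x')\quad\text{whenever $x$ and $x'$ differ in one column.}
\end{equation}
We always take $\Gamma$ larger than a universal constant.

For general alphabets, a sequence of models indexed by $d\to\infty$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $g,s\le d^{o(1)}$.
\item[(A2)] For a fixed $\alpha\in(0,1]$ and some $\Delta=o(\log d)$, all local laws and all $T$ satisfy $P\ll P^{(T)}$ and $\E_P(dP/dP^{(T)})^\alpha\le e^{\alpha\Delta|T|}$.
\item[(A3)] The local laws contain a $1/d$-net of size $\exp(d^{o(1)})$. Also, $\Y$ and $\X$ can be cut into $\exp(d^{o(1)})$ cells, those of $\X$ having $Q$-mass $\exp(-d^{o(1)})$, so that \emph{redrawing} moves each local law by at most $1/d$. Redrawing resamples each column from $Q$ conditioned on its cell, and resamples $y$ from a fixed law on its cell.
\end{enumerate}
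Condition (A3) says that finite precision is enough. The main condition is (A2): even if told the other $s-1$ indices, a client has much less than the $\log d$ nats needed to locate the last one.

\begin{lemma}\label{lem:gauss}
Let $Q=N(0,I_n)$ and $n,s\le d^{o(1)}$. Suppose each local law consists of $n$ independent samples from some $N(0,K)$, where the spectrum of $K$ lies in a fixed interval $[1/c_0,c_0]$. Then (A3) holds, and the inequality in (A2) holds with $\Delta=O(n\max_u\|(K-I)e_u\|^2)$, where $u$ ranges over the $s$ predictors.
\end{lemma}

Suppose, for example, that the relevant predictors have unit variance, covariance $O(1/\sqrt s)$ with the response and covariance $O(1/s)$ with each other. Then (A2) holds for all $n=o(s\log d)$.

\subsection{Problem Statement}

In a \emph{one-shot protocol with budget $b$}, all parties share randomness, each client sends $\lfloor bd\rfloor$ bits, and the server outputs a set $\hat S$ of size $s$. The error is $\sup_{\theta,J}\prob(\hat S\ne S^*)$.

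\begin{problem}
How many clients does one-shot support recovery need at budget $b$? Can the optimum be reached by clients who treat each predictor separately?
\end{problem}

\section{Our Method}

\subsection{Client Level Computations}

In a \emph{coordinate-wise protocol}, the shared randomness consists of a state $\omega$ and labels $\kappa_1,\dots,\kappa_d$ that are i.i.d.\ given $\omega$. Client $i$ draws
\[
U_{ij}\sim W_i(\,\cdot\mid X_{ij},y_i,\omega,\kappa_j)\qquad\text{independently for each $j$.}
\]
The server observes the responses and the outputs $U_{ij}$. The protocol has \emph{rate} $b$ if $I(X;U\mid\kappa)\le b\log2$ for every fixed $i,y,\omega$ when $X\sim Q$. The vote of \cite{bh20} has rate one. Rejection sampling, as in \cite{hjmr}, turns a rate into a bit budget.

\begin{lemma}\label{lem:compress}
Let $g,s\le\Gamma$, $|\Y|\le e^\Gamma$, $\min_x Q(x)\ge e^{-\Gamma}$, $b\ge1/\Gamma$ and $d\ge\Gamma^{100}$. A coordinate-wise protocol of rate $(1+\Gamma^{-10})b$ can be converted to one of rate $b$, and then run as a one-shot protocol with budget $b$. The error increases by $O(\Gamma^{-3})$.
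\end{lemma}

The lemma extends to admissible models at a cost of $o(1)$ in error. Each client keeps only the cells of its data and redraws, using shared randomness for $y$. By data processing this does not increase the rate.

\subsection{Information Aggregation and Constructing the Final Support}

The server gives each set $A$ of at most $s$ columns a score $\ell(A)\ge0$, computed from the shared randomness, the responses and the outputs for $A$. It \emph{accepts} a set $S$ of size $s$ if
\begin{equation}\label{eq:accept}
\ell(S)>\tau^{|T|}\ell(S\setminus T)\qquad\text{for all nonempty }T\subseteq S,
\end{equation}
and it returns the accepted set if there is exactly one. This is a threshold decoder of the kind used in \cite{sc}.

\begin{lemma}\label{lem:false}
Condition on the shared randomness, the responses and the outputs for $S^*$. Suppose the conditional mean of $\ell(S)$ is at most $2^{|S\setminus S^*|}\ell(S\cap S^*)$ for all $S$. Then some $S\ne S^*$ is accepted with probability at most $\sum_{k\ge1}(2sd/\tau)^k$.
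\end{lemma}
\begin{proof}
Apply Markov's inequality to \eqref{eq:accept} with $T=S\setminus S^*$. At most $(sd)^k$ sets have $|S\setminus S^*|=k$.
\end{proof}

\section{Main Results and Analysis}

We first prove the reduction, then derive the capacity formula, and finally treat linear regression.

\subsection{General Models}

\begin{theorem}[Coordinate-wise Clients Suffice]\label{thm:main}
Let the model be $\Gamma$-regular, $b\ge1/\Gamma$ and $d\ge\Gamma^{200}$. Suppose a one-shot protocol with budget $b$ has error $\delta$ in dimension $d$. Then a coordinate-wise protocol of rate $b$, with the same clients, has error at most $\delta+1/\Gamma$ in dimension $d_0=\lfloor d/\Gamma^{100}\rfloor$. It can be run with $\lfloor bd_0\rfloor$ bits per client with the same guarantee.
\end{theorem}

The next lemma passes from admissible models to regular ones.

\begin{lemma}\label{lem:tame}
Let $P$ be a local law on finite alphabets that satisfies the inequality in (A2), and let $0<\epsilon<1/(10s)$. Then $P$ is within $O(s\epsilon)$ of a law that satisfies \eqref{eq:lip} with $\Gamma=e^\Delta\epsilon^{-1-1/\alpha}$.
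\end{lemma}

\begin{corollary}\label{cor:main}
Take admissible models and a fixed $b>0$. If a one-shot protocol with budget $b$ has error $\delta$ in dimension $d$, then a coordinate-wise protocol of rate $b$ has error $\delta+o(1)$ in dimension $d^{1-o(1)}$.
\end{corollary}
\begin{proof}
Pass to the net and the cells of (A3). This preserves (A2), by data processing. Then apply Lemma \ref{lem:tame} with $\epsilon=1/(sg\log d)$. The resulting model is $\Gamma$-regular with $\Gamma=d^{o(1)}$, and the joint law of all clients' cells has moved by $o(1)$. Redrawing transfers the given protocol to this model. Taking cells transfers the protocol of Theorem \ref{thm:main} back.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

A message induces a posterior law for each column. We show that these posteriors carry essentially all that the server can use, and that they behave like the outputs of independent channels. The difficulty is that $L_P$ can vary by a factor $\Gamma^s$, which may exceed every power of $d$. We therefore work with multiplicative approximations.

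\begin{proof}
Set
\[
\lambda=\Gamma^{-5},\qquad p=\lfloor d/\Gamma^{40}\rfloor,\qquad r=\lfloor d/\Gamma^{75}\rfloor,\qquad\tau=r/\Gamma^4,
\]
and note that $\lambda sg\le\Gamma^{-3}$. We put all coins of the given protocol into the shared state and condition on them in the constructions below.

\paragraph{Two tools.}
Extend $L_P(y,\cdot)$ multilinearly, so that its $s$ arguments may be measures on $\X$. A \emph{section} is a function of one column, obtained from some $L_P$ by fixing $y$ and the other columns. Write $\mu\approx\mu'$ if the integrals of every section under $\mu$ and $\mu'$ agree within a factor $e^\lambda$. Replacing an argument $\mu$ by $\mu'$ then changes $L_P$ by at most that factor, whatever measures occupy the other arguments. The first tool is a sampling argument in the style of \cite{alt}.

\begin{lemma}\label{lem:rep}
There is a map $z$ from laws on $\X$ to laws on $\X$ that takes at most $\exp(\Gamma^{16})$ values and satisfies $z(\mu)\approx\mu$ for all $\mu$.
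\end{lemma}

The second combines the pinning lemma \cite{mon,rt} with the density-restoring partition of \cite{gpw}.

\begin{lemma}\label{lem:dec}
Let $(Z_j)_{j\in N}$ take at most $e^h$ values each, let $V$ be finite-valued, and let $p+r\le|N|$. Independently draw uniformly random disjoint sets $I,R\subseteq N$, with $|I|$ uniform on $\{0,\dots,p-1\}$ and $|R|=r$. There is a set $F\subseteq R$, determined by $I,R,V,Z_I,Z_R$, with $\E|F|\le(r^2h/p+1)/\lambda$ and the following property. Given $I$ and $R$, for all $A\subseteq R$ and all $z_A$,
\[
\prob(Z_A=z_A,\ A\cap F=\emptyset\mid V,Z_I)\le e^{\lambda|A|}\prod_{j\in A}\prob(Z_j=z_j\mid V,Z_I).
\]
\end{lemma}

\paragraph{The new protocol.}
In the \emph{null experiment}, with expectation $\E_0$, every $y_i$ is uniform and all columns have law $Q$, all independently. Draw uniformly random disjoint sets $I_1,I_2,R\subseteq[d]$, where $|I_1|,|I_2|$ are independent and uniform on $\{0,\dots,p-1\}$ and $|R|=r$. Put $N=[d]\setminus(I_1\cup I_2)$.

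Fix a client and a value of $y$, and let $M$ be the client's message. In the null experiment define
\[
\mu_j=\operatorname{Law}(X_j\mid M,X_{I_1}),\qquad Z_j=z(\mu_j),\qquad t=Z_{I_2},\qquad Q_{j,t}=\operatorname{Law}(X_j\mid t).
\]
Call $j$ \emph{skewed} if $Q_{j,t}$ is farther than $\lambda/\Gamma$ from $Q$. If $j$ is not skewed, then by \eqref{eq:lip} the integral of a section under $Q_{j,t}$, or under $\min(Q,Q_{j,t})$, is within a factor $1\pm\lambda$ of its integral under $Q$.

The state of the new protocol contains $I_1,I_2$ and, for each client and each $y$, an independent sample of $t$ from the null experiment. The labels are uniform on $N$. On a column $x$ with label $j$, the client acts as follows.
\begin{itemize}
\item If $j$ is skewed, it outputs the measure $Q$.
\item Otherwise it moves $x$ to $x'$ by an optimal coupling of $Q$ and $Q_{j,t}$, and outputs a sample from $\operatorname{Law}(Z_j\mid X_j=x',t)$.
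\end{itemize}
In the second case an input with law $Q$ gives an output with law $\operatorname{Law}(Z_j\mid t)$. Since $\E_0[\mu_j\mid t]=Q_{j,t}$, in both cases such an input gives
\begin{equation}\label{eq:mean}
\E\int\phi\,dU\le e^{2\lambda}\int\phi\,dQ\qquad\text{for every section }\phi.
\end{equation}

\paragraph{The rate.}
By data processing and convexity, the channel with label $j$ has mutual information at most $\E_0[D(\mu_j\|Q)\mid t]$. Relative entropy to a product law is superadditive, so
\[
\sum_{j\notin I_1}D(\mu_j\|Q)\le Y:=-\log\prob_0(M\mid X_{I_1}).
\]
There are at most $2^{bd}$ messages. Hence $\prob_0(Y>bd\log2+u)\le e^{-u}$ and $\E_0(Y-bd\log2)^+\le1$. Except with probability $d^{-1/2}$ over $t$, the average over labels is therefore at most
\[
\frac{bd\log2+\sqrt d}{d-2p}\le(1+\Gamma^{-10})\,b\log2.
\]
For exceptional $t$ we let the client output $Q$ on every column. This adds at most $gd^{-1/2}$ to the error, and we ignore it from now on.

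\paragraph{False sets are rejected.}
Fix a prior $\pi$ on the model. Given outputs $U_A$ for at most $s$ columns, pad them to $s$ columns using the output $Q$ at every client. Define the score $\ell(U_A)$ as the average of
\[
\prod_{i=1}^gL_{P_i}(y_i,U_{ij_1},\dots,U_{ij_s})
\]
over $\theta\sim\pi$ and over the $s!$ orders $(j_1,\dots,j_s)$ of these columns. By \eqref{eq:mean} and $e^{2\lambda g}\le2$, Lemma \ref{lem:false} applies in dimension $d_0$. A false set is accepted with probability $O(\Gamma^{-3})$. It remains to show that the true set is accepted.

\paragraph{The support avoids the exceptional columns.}
Run the \emph{given} protocol with $\theta\sim\pi$ and with $J$ uniform among the tuples in $R$. For each client and each $y$, apply Lemma \ref{lem:dec} twice in the null experiment. The first application is to $(X_j)$, with $V=M$ and $I=I_1$, and gives a set $F^1$. The second is to $(Z_j)_{j\notin I_1}$, with constant $V$ and $I=I_2$, and gives $F^2$. Let $F^3$ be the set of skewed indices in $R$.

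The columns are independent, so $\sum_jI(X_j;t)\le H(t)\le p\Gamma^{16}$. By Pinsker's inequality, the expected number of skewed indices is at most $p\Gamma^{28}$. Together with Lemma \ref{lem:dec}, this shows that $F=F^1\cup F^2\cup F^3$ satisfies $\E_0[|F|\mid y]\le\Gamma^{-10}r$.

Now fix $\theta$ and one client. Given its data and the other entries of $J$, an entry of $J$ takes each value with probability at most $2\Gamma/r$, by \eqref{eq:lip}. So given its data, $J$ meets $F$ with probability at most $\min(1,2s\Gamma|F|/r)$. Given $y$ and $R$, the density of these data with respect to the null experiment is the average over $J$ of $L_P(y,X_J)/L_P(y,Q,\dots,Q)$. By \eqref{eq:lip}, two tuples that share $k$ indices contribute at most $\Gamma^k$ to its second moment. That moment is thus at most $(1+\Gamma s/r)^s\le2$. By Cauchy--Schwarz, $J$ meets $F$ with probability at most $2\Gamma^{-4}$. Summed over clients, this is at most $2\Gamma^{-3}$.

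\paragraph{The true set is accepted.}
Let $F'$ be the union of $F^2\cup F^3$ over all clients. Condition on $(y,M,X_{I_1})$ for every client. This fixes $\hat S$, $F'$ and all the $Z_{ij}$. By Lemmas \ref{lem:dec} and \ref{lem:rep}, the conditional null mean of $L_P(y,X_J)\ind\{J\cap F^1=\emptyset\}$ is at most $e^{\lambda s}L_P(y,\mu_J)\le e^{2\lambda s}L_P(y,Z_J)$. Multiplying over clients and averaging over $\theta$ and $J$ bounds the success probability of the given protocol:
\begin{equation}\label{eq:succ}
1-\delta\le2\Gamma^{-3}+e^{2\lambda sg}\binom rs^{-1}\E_0\big[\ell(Z_{\hat S})\ind\{\hat S\subseteq R\setminus F'\}\big].
\end{equation}

Let $\E_\times$ refer to the experiment in which the responses are uniform and each label $j\in N$ receives independent inputs with law $Q$ in the new channels. The second application of Lemma \ref{lem:dec} gives, for $A\subseteq R$ with $|A|\le s$ and any $\psi\ge0$,
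\begin{equation}\label{eq:dom}
\E_0\big[\psi(y,Z_A)\ind\{A\cap F'=\emptyset\}\big]\le e^{\lambda sg}\,\E_\times\psi(y,U_A).
\end{equation}

We split \eqref{eq:succ} according to whether the values $Z_{\hat S}$ pass the test \eqref{eq:accept}. If they fail and $\hat S\subseteq R\setminus F'$, then
\[
\ell(Z_{\hat S})\le\sum_{k=1}^s\tau^k\sum_{A\subseteq R\setminus F',\ |A|=s-k}\ell(Z_A).
\]
By \eqref{eq:dom} and \eqref{eq:mean}, each set $A$ contributes at most $e^{3\lambda sg}$ to the mean of the inner sum. Also $\binom r{s-k}/\binom rs\le(2s/r)^k$. This case therefore contributes $O(\sum_k(2s\tau/r)^k)=O(\Gamma^{-3})$ to \eqref{eq:succ}. If the values pass, we bound $\ell(Z_{\hat S})$ by the sum of the scores of all passing subsets of $R\setminus F'$ and use \eqref{eq:dom}. With $S$ a uniform $s$-subset of $N$, we conclude that
\begin{equation}\label{eq:q}
\E_\times\big[\ell(U_S)\ind\{S\text{ is accepted}\}\big]\ge1-\delta-O(\Gamma^{-3}).
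\end{equation}

Finally we compare \eqref{eq:q} with the new protocol. The labels of its relevant columns are distinct except with probability $O(s^2/d)$, and they then form a uniform tuple in $N$. For a skewed label, read $Q_{j,t}$ as $Q$ and put $x'=x$. Restricting to the event that no coupling moves its input, we see that a client's pair $(y,x')$ has mass at least
\[
|\Y|^{-1}L_P(y,x')\prod_j\min(Q,Q_{j,t})(x'_j).
\]
Replace each minimum by $Q_{j,t}$, at all clients. This adds total mass at most $(1+\lambda)^{sg}-(1-\lambda)^{sg}=O(\Gamma^{-3})$. After the replacement, the density of a client's response and outputs with respect to $\E_\times$ is $L_P$ evaluated at the measures $\E_0[\mu_j\mid Z_j=U_j,t]$. Each of these is $\approx U_j$, being an average of such measures. The joint density, averaged over $\theta$ and the orders, is thus at least $e^{-\lambda sg}\ell(U_S)$. By \eqref{eq:q}, the true set is accepted with probability at least $1-\delta-O(\Gamma^{-3})$.

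\paragraph{Conclusion.}
The channels do not depend on $\pi$. For every $\pi$ we have found a decoder whose $\pi$-average error is at most $\delta+O(\Gamma^{-3})$, and by symmetry its error does not depend on $J$. The model is finite, so the minimax theorem gives a mixture of these decoders with worst-case error at most $\delta+O(\Gamma^{-3})$. Lemma \ref{lem:compress} completes the proof.
\end{proof}

\subsection{Identically Distributed Clients}

Suppose now that all clients share one unknown law $P$ from a family $\mathcal P$. A \emph{scheme} of rate $b$ consists of a random state $\omega$ and channels $W(\cdot\mid x,y,\omega)$, each with $I(X;U)\le b\log2$ when $X\sim Q$. Let $PW$ be the law of $(\omega,y,U_1,\dots,U_s)$ when the channel is applied independently to the $s$ columns of $P$. Define
\[
C(b)=\sup_{W\text{ of rate }b}\ \inf_{P\in\mathcal P}\ \min_{\emptyset\ne T\subseteq[s]}\ \frac{D(PW\|P^{(T)}W)}{|T|}.
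\]

\begin{theorem}[Capacity]\label{thm:cap}
Let the models be admissible and fix $b,\gamma>0$.
\begin{enumerate}
\item[(i)] If one-shot protocols with budget $b$ have error tending to zero, then $g\,C(b)\ge(1-o(1))\log d$.
\item[(ii)] Suppose $s$ is bounded and $\mathcal P$ contains an $o(1/g)$-net of size $d^{o(1)}$. If $g\,C(b)\ge(1+\gamma)\log d$, then coordinate-wise protocols of rate $b$ have error tending to zero.
\end{enumerate}
\end{theorem}

For bounded $s$, the Gaussian families of Lemma \ref{lem:gauss} have such a net. The formula is then exact for regression with unknown coefficients and unknown correlations among the relevant predictors.

\subsubsection{Proof of Theorem \ref{thm:cap}}
\begin{proof}
\emph{(i)} Take the protocol of Corollary \ref{cor:main}, in dimension $d_0=d^{1-o(1)}$. Let $W$ be the scheme that picks a uniformly random client as part of its state and appends the label to each output. It has rate $b$.

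Fix $P$ and $T$, draw $J$ uniformly, and reveal its entries outside $T$. Under $P^{(T)}$ the server's observations do not depend on $J_T$. Given the state and the labels, the clients are independent. Hence the observations carry at most $gD(PW\|P^{(T)}W)$ nats about $J_T$. Fano's inequality gives
\[
gD(PW\|P^{(T)}W)\ge(1-o(1))\log\binom{d_0-s+|T|}{|T|}-\log2\ge(1-o(1))|T|\log d,
\]
uniformly in $P$ and $T$.

\emph{(ii)} We may replace $\mathcal P$ by its net. All clients use a nearly optimal scheme, with independent states. Let $\ell(A)$ be the likelihood of the responses and of the outputs for $A$, relative to the law in which these columns are drawn from $Q$, and averaged over $P$ and over the assignments of $A$ to positions in $[s]$. Lemma \ref{lem:false} with $\tau=d^{1+\gamma/4}$ excludes false sets.

Let $\ell_*$ be the likelihood for the true law and assignment. Then $\ell(S^*)\ge d^{-o(1)}\ell_*(S^*)$. By Markov's inequality, $\ell(S^*\setminus T)\le\ell_*(S^*\setminus T)\log d$ with probability $1-o(1)$. The logarithm of $\ell_*(S^*)/\ell_*(S^*\setminus T)$ is a sum of $g$ independent copies of a variable $\iota$ with
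\[
g\E\iota\ge(1+\gamma/2)|T|\log d,\qquad\E e^{-\iota}\le1,\qquad\E e^{\alpha\iota}\le e^{\alpha\Delta s}.
\]
Put $B=1+2\Delta s+(2/\alpha)\log g=o(\log d)$. For $u\le B$ we have $u^2=O(B)(e^{-u}-1+u)$. For $u>B$ we have $u^2=O(e^{\alpha u-\alpha B/2})$. Therefore $g\E\iota^2=O(Bg\E\iota+1)=o((g\E\iota)^2)$. Chebyshev's inequality, applied to the boundedly many sets $T$, shows that $S^*$ is accepted with probability $1-o(1)$.
\end{proof}

\subsection{Mutually Independent Predictors}

Each client now holds $n$ independent samples from
\[
y=w\sum_{j\in S^*}X_j+\sqrt{1-\rho^2}\,e,\qquad w=\rho/\sqrt s,
\]
where $X\sim N(0,I_d)$ and $e\sim N(0,1)$ are independent, and $\rho\in(0,1)$ is fixed and known. Put $a=\rho^2n/s$, and let $V_{ij}=\langle X_{ij},y_i\rangle/\|y_i\|$ be the normalized marginal correlation. Define
\[
\Psi(a,b)=\sup_WD\big(N(\sqrt a,1)W\,\|\,N(0,1)W\big),
\]
where $W$ ranges over channels on $\mathbb R$ with mutual information at most $b\log2$ under $N(0,1)$. We call $g^*$ the \emph{threshold} if, for every fixed $\gamma>0$, vanishing error is possible with $(1+\gamma)g^*$ clients and impossible with $(1-\gamma)g^*$.

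\begin{theorem}[Sharp Thresholds]\label{thm:reg}
Fix $b,\epsilon>0$. Let $s,n\to\infty$ with $s=d^{o(1)}$ and $n=o(s\log d)$. The threshold for one-shot protocols with budget $b$ is
\[
g^*=\frac{2s\log d}{n\,\eta},\qquad
\eta=\begin{cases}
\rho^2(1-4^{-b})&\text{if }a\to0,\\
2\rho^2\Psi(a_0,b)/a_0&\text{if }a\to a_0\in(0,\infty),\\
\rho^2&\text{if }a\to\infty\text{ and }a\le(2-\epsilon)\log s,\\
-\log(1-\rho^2)&\text{if }a\ge(2+\epsilon)\log s.
\end{cases}
\]
In the first three cases it is attained by channels that use only $V_{ij}$, and in the third by a one-bit vote.
\end{theorem}

In the fourth case $g^*n$ is the centralized threshold \cite{sc,rxz}. The jump from the third case is by the factor $-\log(1-\rho^2)/\rho^2$, which is unbounded as the noise decreases.

\subsubsection{Proof of Theorem \ref{thm:reg}}
\begin{proof}
We may assume $g=O(g^*)$, so the models are admissible by Lemma \ref{lem:gauss}.

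\paragraph{Lower bounds.}
We use Theorem \ref{thm:cap}(i) with $T=[s]$. Let $P_y$ be the law of the relevant columns given $y$. It suffices to show that
\begin{equation}\label{eq:goal}
\E_y\sup_WD\big(P_yW^{\otimes s}\|(QW)^{\otimes s}\big)\le(1+o(1))\,n\eta/2,
\end{equation}
where $W$ has rate $b$. In the fourth case this is data processing, since $\E_yD(P_y\|Q^{\otimes s})=-\frac n2\log(1-\rho^2)$.

Consider the other cases. Call $y$ \emph{typical} if $|\,\|y\|^2/n-1|\le n^{-1/4}$. Since $D(P_y\|Q^{\otimes s})=O(n+\|y\|^2)$, the remaining $y$ contribute $o(n)$ to \eqref{eq:goal}. One relevant column has law $\bar P=N(wy,(1-w^2)I_n)$, and
\[
D\big(P_yW^{\otimes s}\|(QW)^{\otimes s}\big)=D\big(P_yW^{\otimes s}\|(\bar PW)^{\otimes s}\big)+sD(\bar PW\|QW).
\]
The first term measures the dependence among the outputs. The following lemma makes it negligible in all three cases, because either $a$ is bounded or $n\ge s$.

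\begin{lemma}\label{lem:dep}
If $a\le(2-\epsilon)\log n$ for a fixed $\epsilon\in(0,2)$, then $D(P_yW^{\otimes s}\|(\bar PW)^{\otimes s})=o(n)$, uniformly over typical $y$ and channels $W$ of rate $b$.
\end{lemma}

In the third case, $D(\bar PW\|QW)\le D(\bar P\|Q)=(1+o(1))a/2$, and \eqref{eq:goal} follows.

For bounded $a$, write $V=\langle x,y\rangle/\|y\|$. The density $d\bar P/dQ$ differs from $e^{\sqrt aV-a/2}$ by $o(\sqrt a)$ in $L^3(Q)$. Indeed, the shift has length $(1+o(1))\sqrt a$, and the change of variance contributes $O(\sqrt n\,w^2)=o(\sqrt a)$. The density $f$ of $\bar PW$ with respect to $QW$ is the conditional expectation of $d\bar P/dQ$ given $U$, and conditional expectation contracts $L^3$.

In the second case, $\E f\log f$ is uniformly continuous on bounded subsets of $L^3$, so we may replace $d\bar P/dQ$ by $e^{\sqrt{a_0}V-a_0/2}$. The induced channel from $V$ to $U$ has rate $b$. Hence $D(\bar PW\|QW)\le\Psi(a_0,b)+o(1)$.

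In the first case we use $f\log f\le(f-1)+\frac12(f-1)^2+\frac12|f-1|^3$ to get
\[
D(\bar PW\|QW)\le\tfrac a2\operatorname{Var}\E[V\mid U]+o(a)\le\tfrac a2(1-4^{-b})+o(a).
\]
The last step is the Gaussian distortion-rate bound $\E\operatorname{Var}(V\mid U)\ge e^{-2I(V;U)}$.

\paragraph{Upper bounds from marginal correlations.}
Let $g=(1+\gamma)g^*$, so that $ga$ is of order $\log d$. Given the responses, $V_{ij}$ has law $N(0,1)$ for $j\notin S^*$ and law $N(w\|y_i\|,1-w^2)$ for $j\in S^*$. In each of the first three cases we give a test for one column. It selects an irrelevant column with probability $d^{-1-\Omega(1)}$. Outside a common event of probability $o(1)$, it misses a relevant column with probability $d^{-\Omega(1)}$. A union bound then suffices, as $s=d^{o(1)}$. Below, $\beta>0$ is a sufficiently small constant.

In the first case, send $U_{ij}=\sqrt{1-4^{-b}}\,V_{ij}+2^{-b}\xi_{ij}$ with independent standard normal $\xi_{ij}$. This has rate $b$. Compare $g^{-1/2}\sum_iU_{ij}$ with $\sqrt{(2+\gamma)\log d}$. Off the support this statistic is standard normal. On the support it is conditionally normal, with variance at most one and mean $(1+o_{\prob}(1))\sqrt{2(1+\gamma)\log d}$.

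In the second case, fix a channel with finitely many outputs that nearly attains $\Psi(a_0,b)$. Compare the sum of its log-likelihood ratios with $(1+\gamma/2)\log d$. Markov's inequality handles irrelevant columns. For a relevant column the summands are bounded and i.i.d., and their mean converges to the divergence of the channel. Hoeffding's inequality applies.

In the third case, put $v=(1-\beta)\sqrt a$ and let client $i$ vote for $j$ if $V_{ij}>v$. An irrelevant column gets a vote with probability at most $e^{-v^2/2}$, so the rate tends to zero. Select the columns with at least $(1-\beta)g$ votes. An irrelevant column is selected with probability at most $2^ge^{-(1-\beta)gv^2/2}=d^{-1-\Omega(1)}$, since $g=o(\log d)$. With probability $1-o(1)$, all but $\beta g/2$ clients have $w\|y_i\|\ge(1-\beta/2)\sqrt a$. Each of these misses a given relevant column with probability at most $e^{-\beta^2a/8}$. That column is then lost with probability at most $2^ge^{-\beta^3ga/16}=d^{-\Omega(1)}$.

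\paragraph{Upper bound above the transition.}
Clients vote as in the third case. With each vote they also send $G_{ij}=(X_{ij}^\perp+\beta\xi_{ij})/\sqrt{1+\beta^2}$. Here $X_{ij}^\perp\in\mathbb R^{n-1}$ is the part of the column orthogonal to $y_i$, and $\xi_{ij}$ is standard normal. The rate is $o(1)+O(ne^{-v^2/2})$. It tends to zero because $n=sa/\rho^2$ and $a\ge(2+\epsilon)\log s$.

Given the responses, the orthogonal parts are independent of the votes. For any $m$ relevant columns, the vectors $G_{ij}$ have covariance $(I_m-\tilde w^2\ind\ind^\top)\otimes I_{n-1}$, where $\tilde w^2=w^2/(1+\beta^2)$. Their density with respect to the standard Gaussian is
\[
\Lambda(G_1,\dots,G_m)=(1-\tilde w^2m)^{-(n-1)/2}\exp\Big(-\frac{\tilde w^2\|\sum_jG_j\|^2}{2(1-\tilde w^2m)}\Big).
\]
Let $A_i$ be the set of members of $A$ for which client $i$ votes, and use the score
\[
\ell(A)=\prod_{i=1}^g\Big[\Lambda\big((G_{ij})_{j\in A_i}\big)\prod_{j\in A}\frac{1+e^{v^2/2}\ind\{j\in A_i\}}2\Big].
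\]
Integrating an irrelevant column out of $\Lambda$ deletes it, and its vote factor has mean at most one. So Lemma \ref{lem:false} with $\tau=d^{1+\gamma/2}$ excludes false sets.

As before, with probability $1-o(1)$ every relevant column gets at least $(1-\beta)g$ votes. Condition on such responses and votes, and fix a nonempty $T\subseteq S^*$. The vote factors contribute at least $(\rho^2-O(\beta))|T|gn/(2s)$ to $\log(\ell(S^*)/\ell(S^*\setminus T))$.

Put $m_i=|S^*_i|$, $k_i=|T_i|$ and $h(m)=-\frac12(\tilde w^2m+\log(1-\tilde w^2m))$. The function $h$ is nonnegative and convex, with $h(0)=0$. So the factors $\Lambda$ contribute a term with mean
\[
(n-1)\sum_i\big(h(m_i)-h(m_i-k_i)\big)\ge\frac{n-1}s\sum_ik_ih(m_i).
\]
All but $\sqrt\beta g$ clients have $m_i\ge(1-\sqrt\beta)s$, and their $k_i$ sum to at least $(1-2\sqrt\beta)|T|g$. The mean is therefore at least $(-\log(1-\rho^2)-\rho^2-O(\sqrt\beta))|T|gn/(2s)$.

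This term is a sum of independent Gaussian quadratic forms, $n-1$ for each client, with variances $O(k_i/s)$. Its total variance is $O(|T|gn/s)$ and its operator norm is $O(1)$. By the Hanson--Wright inequality \cite{rv}, it falls more than $\beta|T|gn/s$ below its mean with probability at most $2e^{-\Omega(|T|gn/s)}=d^{-\Omega(|T|)}$. These probabilities sum over $T$ to $o(1)$. Adding the two contributions gives at least $(1+\gamma-O(\sqrt\beta))|T|\log d$ for all $T$, so $S^*$ is accepted.

In all four cases Lemma \ref{lem:compress} turns the channels into protocols with budget $b$.
\end{proof}

\section{Discussion on the Assumptions}

The condition $\Delta=o(\log d)$ cannot be relaxed to $\Delta=O(\log d)$. Let the predictors be uniform signs, and let the response be the product of two of them, so that $\Delta=n\log2$. Given $y$, each column still has law $Q$. Hence $D(PW\|P^{([2])}W)=I(U_1;U_2\mid y,\omega)\le b\log2$ for every scheme. By the Fano argument above, coordinate-wise protocols need $\Omega(\log d)$ clients for every $n$. Yet one client with $n=3\log_2d$ samples finds the pair alone.

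Heterogeneity costs nothing in Theorem \ref{thm:main}. The model may let an unknown group of clients hold pure noise. Since the channels are built one client at a time, $Q$ and the alphabets may also vary with the client, which allows unequal sample sizes.

We do not treat correlations involving irrelevant predictors, or clients who send adversarial messages. The reduction also concerns information only: its channels, the compression step and the decoder need not be efficient.

\section{Concluding Remarks}

When clients are short of data, one-shot support recovery reduces to the design of channels on single columns. In regression this identifies when marginal correlations are the right thing to send, and when a client should also forward the columns that pass its vote. It remains open to describe the window $a\sim2\log s$, and to extend the reduction to designs in which all predictors are correlated.

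\appendix

\section{Proof of Lemma \ref{lem:gauss}}
\begin{proof}
The covariance $K^{(T)}$ of $P^{(T)}$ is $K$ with the rows and columns in $T$ replaced by those of the identity. Let $\nu_k\in[c_0^{-2},c_0^2]$ be the eigenvalues of $(K^{(T)})^{-1}K$. For $\alpha=1/(2c_0^2)$,
\[
\log\E_P(dP/dP^{(T)})^\alpha=-\frac n2\sum_k\big(\alpha\log\nu_k+\log(1-\alpha(\nu_k-1))\big).
\]
Each summand vanishes to second order at $\nu_k=1$, so the total is $O(n\|K-K^{(T)}\|_F^2)$. Also $\|K-K^{(T)}\|_F^2\le2\sum_{u\in T}\|(K-I)e_u\|^2$. This gives the bound on $\Delta$.

For (A3), a $d^{-2}$-net of the entries of $K$ gives the required net of laws. Cut the range of each data entry into $d^C$ intervals of equal $N(0,1)$-mass, and redraw from $N(0,1)$. For a large constant $C$, all $n(s+1)$ entries are at most $\sqrt{C\log d}$ in absolute value with probability $1-O(d^{-2})$. In that region the intervals have length $O(d^{-C/2})$. The log-density of $P$ with respect to the standard Gaussian then varies by $O(d^{-2})$ on each product cell. So redrawing moves $P$ by $O(d^{-2})$.
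\end{proof}

\section{Proof of Lemma \ref{lem:compress}}
\begin{proof}
Erase each output independently with probability $\lambda=\Gamma^{-5}$. The rate drops to at most $(1-\lambda/2)b$. The server replaces each erased output by the output on a fresh input from $Q$. This changes the law of its observations only if a relevant column was erased, which has probability at most $\lambda sg\le\Gamma^{-3}$.

Fix a client. Let $W_x$ be the joint law of its $d$ outputs, and let $\nu$ be their joint law when all inputs are drawn from $Q$. Write $\log(dW_x/d\nu)=\sum_j\iota_j$. Every $\iota_j$ is at most $\Gamma$, because $Q(x)\ge e^{-\Gamma}$. Given $y$ and $\omega$, the terms for irrelevant columns are i.i.d., with mean at most $(1-\lambda/2)b\log2$. They satisfy $\E e^{-\iota_j}\le1$, so $\E\iota_j^2\le\Gamma^2+2$. Put $B=(1-\lambda/4)bd\log2$ and $\epsilon_x=W_x(\sum_j\iota_j>B)$. Chebyshev's inequality gives $\E\epsilon_x=O(\Gamma^{14}/d)$.

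The client sends $y$. It then scans a shared i.i.d.\ sequence from $\nu$, keeps each term with probability $\min(1,e^{-B}dW_x/d\nu)$, and sends the index of the first term kept. The law of that term is within $\epsilon_x$ of $W_x$. Each trial succeeds with probability at least $(1-\epsilon_x)e^{-B}$, and the budget has room for $de^B$ indices. The scan thus fails with probability at most $2\epsilon_x+e^{-d/2}$. Summing over clients proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:tame}}
\begin{proof}
Write $L=L_P$ and $L^T=L_{P^{(T)}}$. With $\operatorname{dist}$ counting the columns that differ, define
\[
\tilde L=\sum_{T\subseteq[s]}\epsilon^{|T|}L^T,\qquad L'(y,x)=\min_{x'}\Gamma^{\operatorname{dist}(x,x')}\tilde L(y,x').
\]
Then $L'$ satisfies \eqref{eq:lip} and $L'\le\tilde L$, and $\tilde L$ has total mass $(1+\epsilon)^s$. If $x'$ differs from $x$ exactly on $T$, then $\tilde L(y,x')\ge\epsilon^{|T|}L^T(y,x)$, because $L^T$ does not depend on the columns in $T$. Hence $L'\ge L$ unless $L>(\Gamma\epsilon)^{|T|}L^T$ for some nonempty $T$. By (A2) and Markov's inequality, this event has $P$-probability at most $\sum_{T\ne\emptyset}\epsilon^{|T|}=O(s\epsilon)$. Normalizing $L'$ gives the required law.
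\end{proof}

\section{Proof of Lemma \ref{lem:rep}}
\begin{proof}
There are at most $\exp(4\Gamma^2)$ sections. By \eqref{eq:lip}, each nonzero one can be scaled to take values in $[1/\Gamma,1]$. Draw $\Gamma^{15}$ independent points from $\mu$. By Hoeffding's inequality, the empirical mean of a given section errs by more than $\lambda/(2\Gamma)$ with probability at most $2e^{-\Gamma^3/2}$. So some sample is accurate for all sections at once. Let $z(\mu)$ be its empirical law. There are at most $|\X|^{\Gamma^{15}}\le\exp(\Gamma^{16})$ such laws.
\end{proof}

\section{Proof of Lemma \ref{lem:dec}}
\begin{proof}
Let $\nu$ be the law of $Z_R$ given $(V,Z_I)$, and let $\xi$ be the product of its marginals. Let $h_k$ be the average of $H(Z_j\mid V,Z_I)$ over $|I|=k$ and $j\notin I$. This sequence is nonincreasing and lies in $[0,h]$. By the chain rule,
\[
\E D(\nu\|\xi)=\frac1p\sum_{k=0}^{p-1}\sum_{l=0}^{r-1}(h_k-h_{k+l})\le\frac{r^2h}p.
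\]

Now fix $\nu$ and partition its support greedily. Let $E$ be the part not yet removed. Choose an inclusion-maximal $F\subseteq R$ for which some $z_F$ satisfies
\[
\nu(Z_F=z_F\mid E)\ge e^{\lambda|F|}\xi(z_F)>0.
\]
The empty set qualifies, so such an $F$ exists. Assign $F$ to the points of $E'=E\cap\{Z_F=z_F\}$, remove $E'$, and repeat. By maximality, $\nu(Z_A=z_A\mid E')\le e^{\lambda|A|}\xi(z_A)$ whenever $A\cap F=\emptyset$. Summing over the parts gives the inequality in the lemma.

The choice of $F$ also gives $\lambda|F|\le\log(\nu(E')/\xi(E'))+\log(1/\nu(E))$. Average this with weights $\nu(E')$. The first term averages to at most $D(\nu\|\xi)$, by data processing. The second averages to at most $\int_0^1\log(1/u)\,du=1$.
\end{proof}

\section{Proof of Lemma \ref{lem:dep}}
\begin{proof}
Given $y$, write the relevant columns as $X_u=wy+X'_u+\sqrt{1-\rho^2}\,\xi_u$ for $u\in[s]$. Here the $\xi_u$ are independent standard normal vectors, and $X'$ is an independent centered Gaussian with covariance $\rho^2(I_s-\ind\ind^\top/s)\otimes I_n$. Given $X'$ the outputs are independent, and $U_u$ depends only on $X'_u$. So the divergence in the lemma equals
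\[
\sum_uI(X'_u;U_u)-I(X';U).
\]

We use the entropic Brascamp--Lieb inequality \cite{cc,leh}. It states that if $\nu$ is a standard Gaussian law and orthogonal projections $\Pi_u$ satisfy $c\sum_u\Pi_u=I$, then $c\sum_uD(\Pi_u\mu\|\Pi_u\nu)\le D(\mu\|\nu)$ for every law $\mu$. The vector $X'/\rho$ is standard Gaussian on $\ind^\perp\otimes\mathbb R^n$. The projections onto the subspaces $(e_u-\ind/s)\otimes\mathbb R^n$ determine the $X'_u$ and satisfy the hypothesis with $c=(s-1)/s$. Taking $\mu$ to be the law given $U$, we get $I(X';U)\ge(s-1)I(X'_1;U_1)$. The divergence is therefore at most $I(X'_1;U_1)$.

Let $E=\{x:d\bar P/dQ\le n^{1-\epsilon/4}\}$. Under $\bar P$, the variable $\log(d\bar P/dQ)$ has mean $(1+o(1))a/2$ and variance $O(a)$. Chebyshev's inequality gives $\bar P(E^c)=o(1)$. Reveal whether $X_1\in E$, and apply data processing to the chain $X'_1\to X_1\to U_1$ in each case:
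\[
I(X'_1;U_1)\le\log2+\int_ED(W(\cdot\mid x)\|QW)\,d\bar P+\int_{E^c}D\big(\operatorname{Law}(X'_1\mid x)\|\operatorname{Law}(X'_1)\big)\,d\bar P.
\]
By the rate constraint, the first integral is at most $n^{1-\epsilon/4}b\log2$. The second integrand is $O(n+\|x-wy\|^2)$, so by Cauchy--Schwarz the second integral is $O(n\sqrt{\bar P(E^c)})=o(n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acst} J.~Acharya, C.~Canonne, Z.~Sun, and H.~Tyagi. The role of interactivity in structured estimation. \emph{COLT}, 2022.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inform. Theory}, 32(4), 1986.
\bibitem{alt} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199, 1994.
\bibitem{akn} C.~Amiraz, R.~Krauthgamer, and B.~Nadler. Recovery guarantees for distributed-OMP. \emph{AISTATS}, 2024.
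\bibitem{bh20} A.~Barik and J.~Honorio. Exact support recovery in federated regression with one-shot communication. arXiv:2006.12583, 2020.
\bibitem{bh24} A.~Barik and J.~Honorio. Recovering exact support in federated lasso without optimization. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{cc} E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.
\bibitem{ds} Y.~Dagan and O.~Shamir. Detecting correlations with little memory and communication. \emph{COLT}, 2018.
\bibitem{fn} R.~Fonseca and B.~Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022, 2023.
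\bibitem{gmn} A.~Garg, T.~Ma, and H.~Nguyen. On communication cost of distributed statistical estimation and dimensionality. \emph{NeurIPS}, 2014.
\bibitem{gpw} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 56(1), 2010.
\bibitem{lee} J.~Lee, Q.~Liu, Y.~Sun, and J.~Taylor. Communication-efficient sparse regression. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(3), 2013.
\bibitem{mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecomm.}, 19(4), 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
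\bibitem{rxz} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{rv} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{sc} J.~Scarlett and V.~Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory}, 63(1), 2017.
\bibitem{sd} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.
\end{thebibliography}

\end{document}
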